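# The Minimax Gain from Gaussian Sub-Models in Variance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal sample of size $n\ge2$ has unknown variance, and its mean is one of $p$ listed numbers. Under scale invariant quadratic loss, the best equivariant variance estimator ignores the list and has risk $2/(n+1)$. Dukić and Peña (2005) showed that the natural two-step estimator does worse than this once the listed means fill the line. This paper determines what can be achieved when all estimators are allowed. An explicit two-step estimator has maximum risk below $2/(n+1)$ for every $n\ge 2$, every $p$, and every list. The supremum over lists of the minimax risk is
$$\frac{2}{n+1}-\frac{4\pi^2(n-1)}{(n+1)^3(\log p)^2}\,\{1+o(1)\}$$
as $p\to\infty$, uniformly in $n$, and equally spaced means are asymptotically least favorable. If the estimator must remain minimax when the mean is unrestricted, the worst-case gain is asymptotically one quarter as large. The trade-off between these two cases is also found. The same formulas, with $d/k$ in place of $p$ and $n-d+1$ in place of $n$, hold in orthogonal regression with $d<n$ predictors of which at least $k$ are inactive, provided $d/k$ grows faster than every power of $\log d$.

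*AMS Subject Classifications:* Primary 62C20, 62F10; Secondary 62F30, 62J05.

*Key Words and Phrases:* Inference after model selection; least favorable priors; multiple shrinkage; restricted parameter spaces; two-step estimators.

## 1 Model Selection and Guaranteed Improvement

A parameter often has to be estimated when the data are known to follow one of several sub-models, but it is not known which. One may work in a single model containing them all, select a sub-model and estimate within it, or average over the sub-models. The last two strategies use more information than the first. It is less clear that this information yields a reduction in risk that holds whichever sub-model is true.

Dukić and Peña (2005) compared the three strategies for the variance of a normal sample whose mean belongs to a known set of $p$ numbers. They found the exact risks of several two-step estimators. Their Theorem 5.4 and Corollary 5.4 show that, as the candidate means fill the line, selecting a sub-model and using its best equivariant estimator becomes worse than ignoring the candidates. Their simulations suggested that weighted estimators escape this deterioration. These findings concern particular estimators, and they leave open how much the candidates are worth.

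Related work does not settle this question. Stein (1964), Brewster and Zidek (1974), and Strawderman (1974) improved the best equivariant estimator by using one target for the mean; Maruyama (2026) is a recent contribution, for entropy loss. Gelfand and Dey (1988) used nested hypotheses in regression. For several unrelated targets one may average the $p$ Stein estimators, and convexity then guarantees a gain of order $1/p$ at each target. The minimax multiple shrinkage estimators of George (1986) and Bhagwat, Strawderman, and George (2026) are for the mean. Marchand and Strawderman (2012) gave conditions under which a restriction, such as confining the mean to a polyhedral cone, leaves the minimax risk unchanged. Comminges, Collier, Ndaoud, and Tsybakov (2021) obtained rates for the noise variance when the mean vector is sparse.

We find the largest gain that can be guaranteed for all lists of $p$ means. It has order $(\log p)^{-2}$, and we obtain its exact asymptotic constant, uniformly in the sample size. We do this for every prescribed bound on the risk incurred when the list is wrong. We know of no earlier determination of the order or the constant.

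The closest results in form are the second-order minimax theorems of Levit (1980) and Bickel (1981) for a bounded mean, and of Gajek and Kaluszka (1994) for a bounded scale. From that theory we borrow the pairing of a tangent-shaped correction with a squared-sine prior. In the present problem the variance is unrestricted and the list is arbitrary. The new point is that, in the worst case, $p$ candidates for the mean act like an interval of length $\log p$ for $\log\sigma$.

Section 2 gives the setting. Section 3 defines the estimator, and Section 4 treats weighted estimators and defines the priors. Section 5 states the main results, including those for regression, and Section 6 concludes. All proofs are in Appendix A.

## 2 The Global-Type Benchmark

Let $X_1,\dots,X_n$ be IID $N(\mu,\sigma^2)$ with $n\ge2$. In the full model $\mathcal M$, both $\mu\in\Re$ and $\sigma>0$ are arbitrary. In the model $\mathcal M_p$, the mean belongs to a known list $\boldsymbol\mu=\{\mu_1<\dots<\mu_p\}$, while $\sigma>0$ remains arbitrary. An estimator $\delta$ of $\sigma^2$ has risk
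$$R(\delta,(\mu,\sigma^2))=\mathbf E(\delta/\sigma^2-1)^2 .$$
Put
$$Y=\sqrt n\,\bar X,\qquad S=\sum_{j=1}^n(X_j-\bar X)^2,\qquad N=n+1,\qquad \kappa=\frac{4(N-2)}{N^3}.$$
The minimum risk equivariant estimator under $\mathcal M$ is $\hat\sigma^2_{MRE}=S/N$. It has constant risk $2/N$ and is minimax under $\mathcal M$. Define the *gain* of $\delta$ by
$$g(\delta;\mu,\sigma)=\kappa^{-1}\{2/N-R(\delta,(\mu,\sigma^2))\},$$
and for $0\le b\le\infty$ let
$$G_b(\boldsymbol\mu)=\sup\Big\{\inf_{\mathcal M_p}g(\delta;\mu,\sigma)\ :\ \delta\text{ satisfies }\inf_{\mathcal M}g(\delta;\mu,\sigma)\ge-b^2\Big\}. \tag{1}$$
For $b=\infty$ there is no constraint, so the minimax risk under $\mathcal M_p$ is $2/N-\kappa G_\infty(\boldsymbol\mu)$. For $b=0$, only estimators that are minimax under $\mathcal M$ compete. Constrained criteria of this kind go back to Hodges and Lehmann (1952) and Bickel (1983).

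For $L>0$, let $\omega_b(L)$ be the unique positive root of
$$\omega L=\pi/2+\arctan(b/\omega). \tag{2}$$
Then $\pi/(2L)=\omega_0(L)\le\omega_b(L)\le\omega_\infty(L)=\pi/L$. The root decreases in $L$, so the right side of (2) is nondecreasing in $L$. Hence
$$(L/L')\,\omega_b(L)\le\omega_b(L')\le\omega_b(L)\qquad\text{for }L'\ge L. \tag{3}$$

Throughout, $C$ denotes an absolute constant whose value may change. Constants in $O(\cdot)$ terms are also absolute.

## 3 A Two-Step Estimator

The first step selects the candidate nearest to $\bar X$, as in Dukić and Peña (2005), and records how well it fits:
$$T=\min_{1\le i\le p}T_i,\qquad T_i=\frac{\sqrt n\,|\bar X-\mu_i|}{\sqrt{S/N}} .$$
The second step multiplies $S/N$ by a function of $T$. Under $\mathcal M_p$ the statistic $T$ is rarely much larger than $1$, because one candidate is true. It is rarely much smaller than $1/p$, because there are only $p$ candidates. We therefore spread the correction over an interval of length about $\log p$ for $\log T$.

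Let $\Lambda_p$ be the root exceeding $6$ of
$$\Lambda-6\log\Lambda=\log p .$$
Then $\Lambda_p>16$, and $\Lambda_p=\log p+O(\log\log p)$ as $p\to\infty$. Given $b$, set
$$\omega=\omega_b(\Lambda_p),\qquad b_*=\min(b,1),\qquad r_0=1/(p\Lambda_p^3).$$
For $-1\le x\le b_*$, define $r(x)$ by
$$\log\frac{r(x)}{r_0}=\int_{-1}^x\frac{1+2u/N}{\omega^2+u^2}\,du
=\frac1\omega\Big(\arctan\frac x\omega+\arctan\frac1\omega\Big)+\frac1N\log\frac{\omega^2+x^2}{\omega^2+1}. \tag{4}$$
This function is strictly increasing because $N\ge3$. Put $r_1=r(b_*)$. Let $\psi_b$ equal $-1$ on $[0,r_0]$, the inverse of $r$ on $[r_0,r_1]$, and $b_*$ on $[r_1,\infty)$. The estimator is
$$\hat\sigma^2_{p,b}=\frac SN\Big\{1+\frac2N\,\psi_b(T)\Big\}. \tag{5}$$
It shrinks $S/N$ when the selected mean fits very well. If $b>0$, it also inflates $S/N$ when the fit is poorer.

## 4 Weighted Estimators and Priors

### 4.1 Equal Prior Weights

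Let $\hat\sigma_i^2=n^{-1}\sum_j(X_j-\mu_i)^2$. Each limiting Bayes or weighted estimator of Dukić and Peña (2005) has the form
$$c\,\sum_{i=1}^p\frac{(\hat\sigma_i^2)^{-\alpha}}{\sum_{j=1}^p(\hat\sigma_j^2)^{-\alpha}}\,\hat\sigma_i^2, \tag{6}$$
where $c,\alpha>0$ depend only on $n$. Their simulations used equally spaced lists. For general lists these estimators give no uniform guarantee.

**Proposition 4.1** *Fix $n\ge2$ and $c,\alpha>0$. The supremum, over lists of length $p$, of the maximum risk of (6) under $\mathcal M_p$ tends to infinity with $p$.*

### 4.2 Priors that Conceal the Scale

To cover regression as well, consider independent variables $Y\sim N_d(\theta,\sigma^2I)$ and $S\sim\sigma^2\chi^2_{N-2}$, with $N\ge3$. For a closed set $A\subset\Re^d$, define $G_b(A)$ by (1), with $\theta\in A$ as the restricted model and $\theta\in\Re^d$ as the full model.

Write $v=\log\sigma$. For $v$ in an interval $[v_0,v_1]$ of length $K$, let $\nu_v$ be a probability measure on $A$, depending measurably on $v$. Let $m_v$ be the density of $Y$ when $\theta\sim\nu_v$ and $\sigma=e^v$. We call the family *$J$-concealing* if $m_v(y)$ is continuously differentiable in $v$ for each $y$, and
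$$\int\frac{\{\partial_vm_v(y)\}^2}{m_v(y)}\,dy\le J\qquad\text{for all }v\in[v_0,v_1]. \tag{7}$$

For $0<b\le\infty$ and $\omega=\omega_b(K)$, give $V=\log\sigma$ the prior density $h^2/\int h^2$, where
$$h(v)=\begin{cases}0,&v>v_1,\\ \sin\{\omega(v_1-v)\},&v_0\le v\le v_1,\\ \sin(\omega K)\,e^{b(v-v_0)},&v<v_0.\end{cases} \tag{8}$$
The last line is read as zero when $b=\infty$.

Given $V=v\ge v_0$, draw $\theta$ from $\nu_v$. Given $V=v<v_0$, draw $\theta$ from the convolution of $\nu_{v_0}$ with $N_d(0,(e^{2v_0}-e^{2v})I)$. In the second case $\theta$ may leave $A$, and $Y$ has density exactly $m_{v_0}$. Offsetting a change of noise variance by a change in the law of the means is a familiar device in lower bounds; see, for example, Cai and Jin (2010).

## 5 Comparison of Risks

### 5.1 Representations of the Gain

By sufficiency and convexity, it is enough to consider nonrandomized functions of $(Y,S)$. Any such estimator can be written as
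$$\delta=(S/N)\{1+2\psi(Y,S)/N\}.$$
Put $W=S/\sigma^2$. Let $\tilde{\mathbf E}$ and $\tilde{\mathbf P}$ refer to the law under which $Y$ keeps its distribution and $W$ is an independent $\chi^2_N$ variable. The next identities are forms of the usual chi-square integration by parts (Efron and Morris (1976)).

**Proposition 5.1** *At any parameter point where $\delta$ has finite risk,*
$$g=\tilde{\mathbf E}\{(N-W)\psi-W\psi^2/N\}. \tag{9}$$
*If $\psi$ is bounded and uniformly Lipschitz in $\log S$, then*
$$g=\tilde{\mathbf E}\{-(1+2\psi/N)\,2S\,\partial_S\psi-\psi^2\}. \tag{10}$$

### 5.2 Risk of the Two-Step Estimator

Definition (4) makes the integrand in (10) equal to $\omega^2$ whenever $r_0<T<r_1$. This leads to a finite-sample bound that does not depend on the positions of the candidates.

**Theorem 5.1** *For every $n\ge2$, $p\ge1$, list $\boldsymbol\mu$, and $b\in[0,\infty]$,*
$$g(\hat\sigma^2_{p,b};\mu,\sigma)\ge(1-2/\Lambda_p)\,\omega_b(\Lambda_p)^2\quad\text{throughout }\mathcal M_p,$$
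*and $g(\hat\sigma^2_{p,b};\mu,\sigma)>-b_*^2$ throughout $\mathcal M$.*

In the limit of Corollary 5.4 of Dukić and Peña (2005), the selected sub-model's best equivariant estimator has risk tending to $(2n+7)/(n+2)^2>2/(n+1)$. By Theorem 5.1 this reversal can be avoided without changing the selector. Moreover, $\hat\sigma^2_{p,0}$ has strictly smaller risk than $\hat\sigma^2_{MRE}$ even when every candidate is wrong.

### 5.3 A Bound for All Estimators

The priors of Section 4.2 yield the following converse.

**Proposition 5.2** *If $A$ carries a $J$-concealing family on an interval of length $K\ge10$, then for all $N\ge3$ and $b\in[0,\infty]$,*
$$G_b(A)\le\Big(1+C\,\frac{\log K}{K}\Big)\omega_b(K)^2+26J .$$

For a list with $p\ge2$, let
$$q=\frac{\mu_p-\mu_1}{\max_i(\mu_{i+1}-\mu_i)}.$$
We have $q\le p-1$, with equality for equal spacing. In the limit of Dukić and Peña just mentioned, $q\to\infty$.

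**Theorem 5.2** *There is an absolute constant $q_0$ such that, for every list with $q\ge q_0$, every $n\ge2$, and every $b\in[0,\infty]$,*
$$G_b(\boldsymbol\mu)\le\Big(1+C\,\frac{\log\log q}{\log q}\Big)\omega_b(\log q)^2 .$$

Thus no estimator, weighted or otherwise, retains a fixed advantage in maximum risk as the candidates fill the line.

### 5.4 The Minimax Risk

The two bounds meet, which gives the main result.

**Theorem 5.3** *As $p\to\infty$, uniformly in $n\ge2$ and $b\in[0,\infty]$,*
$$\inf_{|\boldsymbol\mu|=p}G_b(\boldsymbol\mu)=\omega_b(\log p)^2\Big\{1+O\Big(\frac{\log\log p}{\log p}\Big)\Big\}.$$
*The same expansion holds for $G_b$ at an equally spaced list, and (5) achieves at least this gain for every list. In particular,*
$$\sup_{|\boldsymbol\mu|=p}\ \inf_\delta\ \sup_{\mathcal M_p}R(\delta,(\mu,\sigma^2))
=\frac2{n+1}-\frac{4\pi^2(n-1)}{(n+1)^3(\log p)^2}\Big\{1+O\Big(\frac{\log\log p}{\log p}\Big)\Big\}.$$

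**Corollary 5.1** *If $\delta$ is required to be minimax under $\mathcal M$, the last expansion holds with $\pi^2$ in place of $4\pi^2$. More generally, if $p\to\infty$ and $b\log p\to x\in[0,\infty]$, then*
$$(\log p)^2\inf_{|\boldsymbol\mu|=p}G_b(\boldsymbol\mu)\to w^2,$$
*where $w\in[\pi/2,\pi]$ solves $w=\pi/2+\arctan(x/w)$.*

Complete protection against a wrong list therefore costs, asymptotically, three quarters of the worst-case gain. The whole gain is recovered exactly when $b\log p\to\infty$.

### 5.5 Regression Sub-Models

Dukić and Peña (2005) proposed variance estimation after variable selection as a further problem. Let $\boldsymbol X\sim N_n(D\beta,\sigma^2I)$, where $D$ is a known $n\times d$ matrix of rank $d<n$. Now let $S$ be the residual sum of squares and $N=n-d+2$, with $\kappa$ and $g$ defined from $N$ as before.

For $1\le k\le d$, define $G_b(D,k)$ by (1), where the restricted model says that at least $k$ coordinates of $\beta$ vanish, at unknown positions. For $k=1$ this is the union of all $2^d-1$ proper sub-models.

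**Theorem 5.4** *Let $L=\log(d/k)$. There are absolute constants $L_0$ and $d_0$ such that the following hold for all $n>d$ and $b\in[0,\infty]$.*

*(i) For every design, $G_b(D,k)\ge(1-2/\Lambda_d)\,\omega_b(\Lambda_d)^2$. If $L\ge L_0$, then also*
$$G_b(D,k)\ge\Big(1-C\,\frac{\log L}{L}\Big)\omega_b(L)^2 .$$

*(ii) If the columns of $D$ are orthogonal, $d\ge d_0$, and $L\ge10\log\log d$, then*
$$G_b(D,k)\le\Big(1+C\,\frac{\log\log d}{L}\Big)\omega_b(L)^2 .$$

For orthogonal designs with $d\to\infty$ and $L/\log\log d\to\infty$, it follows that $G_\infty(D,k)\sim\pi^2/L^2$ and $G_0(D,k)\sim\pi^2/(4L^2)$. In this range, orthogonal designs are asymptotically least favorable.

## 6 Concluding Remarks

Four conclusions emerge for the normal variance under scale invariant quadratic loss. (i) Every finite list of candidate means lowers the minimax risk. (ii) The reduction that can be guaranteed decays like $(\log p)^{-2}$. (iii) A two-step estimator attains it to first order, so averaging over sub-models cannot improve the worst-case constant. (iv) One quarter of it remains available to estimators that are never worse than the global-type estimator.

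The guaranteed reduction is small. Relative to $2/(n+1)$ it has order $1/\{n(\log p)^2\}$, and the tuning in Section 3 was chosen for simple proofs, not for moderate $p$. Particular lists, and particular parameter points, can allow larger gains. We have not determined the next term in Theorem 5.3, the exact gain for a given nonorthogonal design, or whether admissible estimators of a simple form attain the bound.

## A Appendix: Proofs

**Proof of Proposition 4.1:** Take $\sigma=1$, let the true mean be $\mu_1=0$, and place the other candidates in $[M,M+1]$, with $M>0$. For almost every sample, all the $\hat\sigma_i^2$ lie between two positive numbers that do not depend on $p$. The weight of the first sub-model therefore tends to zero.

Hence the limit inferior of (6) is at least $c\,\Delta_M^2$, where $\Delta_M$ is the distance from $\bar X$ to $[M,M+1]$. By Fatou's lemma, the limit inferior of the risk is at least $\mathbf E(c\Delta_M^2-1)_+^2$. This tends to infinity with $M$. ∎

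**Proof of Proposition 5.1:** The loss of $S/N$ minus the loss of $\delta$ is
$$\Big(\frac WN-1\Big)^2-\Big(\frac WN-1+\frac{2W\psi}{N^2}\Big)^2=\frac{4W}{N^3}\Big\{(N-W)\psi-\frac WN\psi^2\Big\}.$$
Multiplying the $\chi^2_{N-2}$ density by its argument gives $N-2$ times the $\chi_N^2$ density. This yields (9). Both terms there are integrable: we have
$$\tilde{\mathbf E}(W\psi^2)=\frac{N^4}{4(N-2)}\,\mathbf E\Big(\frac{\delta-S/N}{\sigma^2}\Big)^2\le\frac{N^4}{2(N-2)}\Big(R+\frac2N\Big), \tag{11}$$
and the Cauchy–Schwarz inequality handles the other term because $\tilde{\mathbf E}\{(N-W)^2/W\}<\infty$.

Under $\tilde{\mathbf P}$, the variable $t=\frac12\log W$ has density $\rho(t)\propto\exp(Nt-e^{2t}/2)$, so $\rho'/\rho=N-W$. The integrand in (9) equals $(N-W)(\psi+\psi^2/N)-\psi^2$. Integrating the first term by parts in $t$, with $\partial_t=2S\partial_S$, gives (10). ∎

The first lemma is a consequence of the classical monotone likelihood ratio of the noncentral $F$ family. Let $F$ be the distribution function of the absolute value of a central $t_N$ variable.

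**Lemma A.1** *Let each of $T_1,\dots,T_p$ be the absolute value of a possibly noncentral $t_N$ variable, with arbitrary dependence, and let $T=\min_iT_i$. For $0<r_0<r_1$,*
$$\Pr(T\le r_0)\le p\,\frac{F(r_0)}{F(r_1)}\Pr(T<r_1)\qquad\text{and}\qquad \Pr(T\le r_0)\le pF(r_0).$$

**Proof of Lemma A.1:** By the Poisson mixture representation, the density of $T_i$ divided by the central density has the form $\sum_{j\ge0}c_j\{t^2/(N+t^2)\}^j$ with $c_j\ge0$. This ratio is nondecreasing in $t$. Its average over $[0,r]$ with respect to $F$, namely $\Pr(T_i\le r)/F(r)$, is therefore nondecreasing in $r$. Thus
$$\Pr(T_i\le r_0)\le\frac{F(r_0)}{F(r_1)}\Pr(T_i<r_1)\le\frac{F(r_0)}{F(r_1)}\Pr(T<r_1).$$
Summing over $i$ gives the first inequality, and letting $r_1\to\infty$ gives the second. ∎

**Proof of Theorem 5.1:** Write $\Lambda=\Lambda_p$. By (2), $\Lambda=\int_{-\infty}^b(\omega^2+u^2)^{-1}du$, and the region $|u|>1$ contributes at most $2$. Also $1+\omega^{-2}\le\Lambda^2$. Since $N\ge3$, (4) gives
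$$\log(r_1/r_0)\ge\Lambda-2-\tfrac13\log(1+\omega^{-2})\ge\Lambda-2-\tfrac23\log\Lambda .$$
Using the definitions of $r_0$ and $\Lambda$, and $\Lambda>16$, we obtain
$$\log r_1\ge\tfrac73\log\Lambda-2\ge\tfrac32\log\Lambda.$$
For $W\sim\chi^2_N$ we have $F(t)\le\sqrt{2/\pi}\;t\,\mathbf E\sqrt{W/N}\le0.8t$. Markov's inequality gives $1-F(t)\le N/\{(N-2)t^2\}\le3/t^2$. Hence
$$pF(r_0)\le0.8\Lambda^{-3},\qquad 1-F(r_1)\le3\Lambda^{-3}. \tag{12}$$

On $(r_0,r_1)$, differentiation of (4) gives
$$\{1+2\psi_b(t)/N\}\,t\psi_b'(t)=\omega^2+\psi_b(t)^2.$$
In particular, $\psi_b(T)$ is uniformly Lipschitz in $\log S$. Since $2S\partial_ST=-T$, the integrand in (10) equals $-1$ for $T<r_0$, equals $\omega^2$ for $r_0<T<r_1$, and equals $-b_*^2$ for $T>r_1$. Therefore, at every $(\mu,\sigma)$,
$$g=(\omega^2+b_*^2)\,\tilde{\mathbf P}(T<r_1)-(1+\omega^2)\,\tilde{\mathbf P}(T\le r_0)-b_*^2. \tag{13}$$

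Under $\tilde{\mathbf P}$ the $T_i$ satisfy the hypothesis of Lemma A.1. In $\mathcal M_p$ one of them is central, so $\tilde{\mathbf P}(T<r_1)\ge F(r_1)$. Thus $g\ge\gamma$, where
$$\gamma=(\omega^2+b_*^2)F(r_1)-(1+\omega^2)pF(r_0)-b_*^2 .$$
By (12), and because $\pi/(2\Lambda)\le\omega\le\pi/16$,
$$\gamma\ge\omega^2-3.8(1+\omega^2)\Lambda^{-3}\ge\omega^2-4\Lambda^{-3}\ge(1-2/\Lambda)\,\omega^2 .$$
This proves the first assertion. At an arbitrary point of $\mathcal M$, (13) and the first inequality of Lemma A.1 give
$$g+b_*^2\ge(\gamma+b_*^2)\,\tilde{\mathbf P}(T<r_1)/F(r_1)>0 .\qquad ∎$$

The second lemma plays the role that the identity of Brown (1971) has in Bickel (1981). Related inequalities for scale models are in Gajek and Kaluszka (1994). Put $Q(x)=x^2\min(|x|,1)$.

**Lemma A.2** *Let $(Y,V)$ have a density $f(y,v)$ that is bounded and Lipschitz in $v$ for each $y$. Let $\ell=(\partial_vf/f)(Y,V)$ have a finite second moment. Let $W\sim\chi^2_N$, $N\ge3$, be independent of $(Y,V)$, and put $S=e^{2V}W$. If $\psi=\psi(Y,S)$ satisfies $\mathbf E(W\psi^2)<\infty$, then*
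$$\mathbf E\{(N-W)\psi-W\psi^2/N\}\le\tfrac14\mathbf E\ell^2+\tfrac{25}4\mathbf EQ(\ell).$$

**Proof of Lemma A.2:** Write $\mathbf E_*$ for conditional expectation given $(Y,S)$, and put $z=\mathbf E_*(N-W)$. Then $1-z/N=\mathbf E_*(W/N)>0$. Maximizing the conditional quadratic in $\psi$ bounds the left side by
$$\tfrac14\,\mathbf E\{z^2/(1-z/N)\}.$$
The density of $(Y,V,\frac12\log S)$ is $f(y,v)\rho(t-v)$. Integration by parts gives
$$\int f(y,v)\rho'(t-v)\,dv=\int\partial_vf(y,v)\,\rho(t-v)\,dv,$$
so $z=\mathbf E_*\ell$.

On $\{z\le1\}$ we have
$$\frac{z^2}{1-z/N}=z^2+\frac{z^3}{N-z}\le z^2+H(z),\qquad H(x)=\frac{x_+^3}{1+x_+}.$$
The function $H$ is convex and $0\le H\le Q$. By Jensen's inequality, this event contributes at most $\mathbf E\ell^2+\mathbf EQ(\ell)$ to $\mathbf E\{z^2/(1-z/N)\}$.

On $\{z>1\}$, the inequality $z\le\frac12+\mathbf E_*(\ell I\{\ell>\frac12\})$ implies $z\le2\mathbf E_*(\ell I\{\ell>\frac12\})$. The Cauchy–Schwarz inequality then gives
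$$\frac{z^2}{1-z/N}\le4\,\mathbf E_*\Big(\frac NW\,\ell^2I\{\ell>\tfrac12\}\Big).$$
Now $W$ and $\ell$ are independent, $\mathbf E(N/W)\le3$, and $\ell^2I\{\ell>\frac12\}\le2Q(\ell)$. So this event contributes at most $24\,\mathbf EQ(\ell)$. ∎

**Proof of Proposition 5.2:** We may assume $b>0$, since the case $b=0$ follows from $G_0\le G_b$ by letting $b\downarrow0$. Use the prior of Section 4.2, and let $\eta=\Pr(V\ge v_0)$. When $b=\infty$ we have $\eta=1$, and all terms arising from $v<v_0$ are omitted.

Let $\delta$ satisfy the constraint in (1), and let $\gamma>-\infty$ be the infimum of its gain over $\theta\in A$, $\sigma>0$. Its prior mean gain $\bar g$ satisfies
$$\bar g\ge\eta\gamma-(1-\eta)b^2. \tag{14}$$
Its risk is bounded on a set of prior probability one. By (9) and (11), Lemma A.2 applies to $\bar g$, with $f(y,v)\propto h(v)^2m_{\max(v,v_0)}(y)$. Here $\ell=\ell_1+\ell_2$, where
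$$\ell_1=2h'(V)/h(V),\qquad \ell_2=I\{V>v_0\}\,\partial_v\log m_v(Y)\big|_{v=V}.$$
By (7), $\mathbf E\ell_2^2\le\eta J$. Also $\int|\partial_vm_v|\le\sqrt J$, so Fubini's theorem and $\int m_v=1$ give $\mathbf E(\ell_2\mid V)=0$ almost surely. Finally, $Q(\ell)\le8Q(\ell_1)+4\ell_2^2$. Thus
$$\bar g\le\tfrac14\mathbf E\ell_1^2+50\,\mathbf EQ(\ell_1)+26\eta J. \tag{15}$$

For finite $b$, equation (2) says that $-\omega\cot(\omega K)=b$, so $h'$ is continuous at $v_0$. For $b=\infty$ we have $h(v_0)=0$. In both cases, integration by parts gives
$$\int h'^2=\omega^2\int_{v_0}^{v_1}h^2-b^2\int_{-\infty}^{v_0}h^2 ,$$
that is,
$$\tfrac14\mathbf E\ell_1^2=\eta\omega^2-(1-\eta)b^2. \tag{16}$$

It remains to bound $\mathbf EQ(\ell_1)$. Since $\omega K\in[\pi/2,\pi]$,
$$\eta\int h^2=\int_{v_0}^{v_1}h^2=\frac K2-\frac{\sin(2\omega K)}{4\omega}\ge\frac K2 .$$
On $[v_0,v_1]$ we have $|h'|\le\omega$, so
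$$\int_{v_0}^{v_1}Q(2h'/h)\,h^2\le4\omega\int_0^\pi\min\Big(1,\frac{2\omega}{\sin x}\Big)dx\le C\omega^2\log K .$$
The corresponding integral over $v<v_0$ is
$$\frac{Q(2b)\,h(v_0)^2}{2b}\le4b^2h(v_0)^2=4h'(v_0)^2\le4\omega^2.$$
Hence $\mathbf EQ(\ell_1)\le C\eta\,\omega^2(\log K)/K$.

Combine this with (14), (15), and (16). The terms $(1-\eta)b^2$ cancel, and division by $\eta$ gives the stated bound for $\gamma$. ∎

**Proof of Theorem 5.2:** The quantity $G_b$ is unchanged by an affine change of units. We may therefore assume that the possible means of $Y$ are $0=a_1<\dots<a_p=q$, with largest gap $1$.

Let $\xi$ be uniform on $(0,q)$, and let $\theta$ be the largest $a_i\le\xi$. Take $\nu_v$ to be the law of $\theta$ for every $v$. With $\phi$ and $\Phi$ the standard normal density and distribution function, and $\sigma=e^v$,
$$q\,m_v(y)=\sum_{i<p}\frac{a_{i+1}-a_i}{\sigma}\,\phi\Big(\frac{y-a_i}\sigma\Big).$$
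The same formula with $\phi''$ in place of $\phi$ gives $q\,\partial_vm_v(y)$. These are Riemann sums over $[(y-q)/\sigma,\,y/\sigma]$ with mesh at most $1/\sigma$. Each differs from its integral by at most $1/\sigma$ times the total variation of the integrand.

Suppose $10\le\sigma\le q$. For $0\le y\le q$, the interval of integration contains $[0,\frac12]$ or $[-\frac12,0]$. Hence
$$q\,m_v(y)\ge\Phi(\tfrac12)-\tfrac12-0.08>0.1,$$
$$q\,|\partial_vm_v(y)|\le|\phi'(y/\sigma)|+|\phi'((y-q)/\sigma)|+C/\sigma .$$
So $[0,q]$ contributes at most $C(\sigma/q+\sigma^{-2})$ to the integral in (7).

For the remainder, write $Y=\theta+\sigma Z$. The score $\partial_v\log m_v(Y)$ equals $\mathbf E(Z^2-1\mid Y)$. If $Y\notin[0,q]$, then $\xi$ is within $1+\sigma|Z|$ of an endpoint. By Jensen's inequality, the remainder is at most
$$\mathbf E\big[(Z^2-1)^2I\{Y\notin[0,q]\}\big]\le\frac2q\,\mathbf E\big[(Z^2-1)^2(1+\sigma|Z|)\big]\le\frac{C\sigma}q .$$

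Now put $L=\log q$ and restrict $\sigma$ to $[L^{3/2},\,q/L^3]$. For large $q$, the family is $CL^{-3}$-concealing on an interval of length $K=L-\frac92\log L$. The theorem follows from Proposition 5.2, inequality (3), and $\omega_b(L)\ge\pi/(2L)$. ∎

**Proof of Theorem 5.3 and Corollary 5.1:** Theorem 5.1, inequality (3), and $\Lambda_p=\log p+O(\log\log p)$ give the lower bound on $G_b$ for every list. Theorem 5.2 with $q=p-1$, together with (3), gives the upper bound for an equally spaced list.

The two risk expansions are the cases $b=\infty$ and $b=0$, with $\kappa=4(n-1)/(n+1)^3$. For the last assertion, $w_p=(\log p)\,\omega_b(\log p)$ lies in $[\pi/2,\pi]$ and solves $w_p=\pi/2+\arctan\{(b\log p)/w_p\}$. Every limit point of $w_p$ therefore equals $w$. ∎

**Proof of Theorem 5.4(i):** Let $\hat\beta$ be the least squares estimator, and put
$$T_j=\frac{|\hat\beta_j|}{\sqrt{\{(D'D)^{-1}\}_{jj}\,S/N}},\qquad j=1,\dots,d .$$
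Proposition 5.1 holds with $Y=\hat\beta$, since its proof uses only that $Y$ is independent of $S$. The proof of Theorem 5.1 uses three properties of the $T_j$. Each is a function of $Y$ divided by $\sqrt S$; each is an absolute, possibly noncentral, $t_N$ variable under $\tilde{\mathbf P}$; and, for the first assertion, one of them is central. All three hold here, which gives the first bound.

For the second bound, let $p=\lceil Ld/k\rceil$. For each $(j_1,\dots,j_p)\in\{1,\dots,d\}^p$, form the estimator (5) with $T=\min_iT_{j_i}$. Let $\delta$ be the average of these $d^p$ estimators. By convexity of the loss, the gain of $\delta$ is at least their average gain. In particular, it is at least $-b_*^2$ everywhere.

If at least $k$ coefficients vanish, the fraction of index vectors containing no vanishing coefficient is at most $(1-k/d)^p\le e^{-L}$. The gain of $\delta$ is then at least
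$$(1-e^{-L})(1-2/\Lambda_p)\,\omega_b(\Lambda_p)^2-e^{-L}.$$
Since $L\le\Lambda_p\le L+C\log L$ for large $L$, the result follows from (3). ∎

**Proof of Theorem 5.4(ii):** Rescaling the coordinates of $\hat\beta$ gives the canonical form of Section 4.2, where $A$ is the set of vectors with at least $k$ zeros. Put
$$u=\log d,\qquad \tau=d/(ku^2),\qquad \sigma=e^v\in[u,\tau/2],\qquad s^2=\tau^2-\sigma^2 .$$
The interval for $v$ has length $K=L-3\log u-\log2$, which is at least $\max(10,L/2)$ for large $d$. Write $\phi_c$ for the $N(0,c^2)$ density. Poisson summation gives
$$\Theta(x,c):=\sum_{j\in\mathbb Z}\phi_c(j-x)=1+2\sum_{l\ge1}e^{-2\pi^2l^2c^2}\cos(2\pi lx).$$

First let $\theta_1,\dots,\theta_d$ be IID on $\mathbb Z$ with probabilities $\phi_s(j)/\Theta(0,s)$, and let $Y=\theta+\sigma Z$. Each coordinate of $Y$ has density
$$\phi_\tau(y)\,\frac{\Theta(ys^2/\tau^2,\ s\sigma/\tau)}{\Theta(0,s)}\le2\phi_\tau(y).$$
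Both $s^2$ and $(s\sigma/\tau)^2$ are at least $\frac34\sigma^2$, and their $v$-derivatives are at most $2\sigma^2$ in absolute value. Also $|\partial_v(ys^2/\tau^2)|\le\sigma|y|/\tau$. Termwise differentiation therefore bounds the score of one coordinate by $Ce^{-\sigma^2}(1+|y|/\tau)$. The Fisher information about $v$ in $Y$ thus satisfies
$$J_0\le Cd\,e^{-2u^2}.$$

Let $B=\{\theta\in A\}$. Each coordinate of $\theta$ vanishes with probability at least $1/(3\tau)$. The number of zeros is therefore binomial with mean at least $ku^2/3\ge2k$. Chernoff's inequality gives
$$\varepsilon:=\Pr(B^c)\le e^{-u^2/24}\le\tfrac12 .$$

Take $\nu_v$ to be the law of $\theta$ given $B$. The series defining $m_v(y)$ and its derivative converge uniformly in $v$, so the required smoothness holds. Before conditioning, the score of $(\theta,Y)$ with respect to $v$ is
$$\zeta=\sum_{j=1}^d\Big\{Z_j^2-1-\frac{\sigma^2}{s^4}\big(\theta_j^2-\mathbf E\theta_j^2\big)\Big\}.$$
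The summands are independent and centered, and their fourth moments are bounded by an absolute constant. Hence $\mathbf E\zeta^4\le Cd^2$. Moreover, $\mathbf E[\{\mathbf E(\zeta\mid Y)\}^2]=J_0$.

After conditioning, the score of $Y$ is $\mathbf E(\zeta\mid Y,B)-\mathbf E(\zeta\mid B)$. A variance is at most the corresponding second moment, so the integral in (7) is at most $2\,\mathbf EU$, where
$$U=\frac{\{\mathbf E(\zeta I_B\mid Y)\}^2}{\Pr(B\mid Y)} .$$
On the event $\{\Pr(B\mid Y)\ge\frac12\}$,
$$U\le4\{\mathbf E(\zeta\mid Y)\}^2+4\,\mathbf E(\zeta^2I_{B^c}\mid Y).$$
The complementary event has probability at most $2\varepsilon$, and on it $U\le\mathbf E(\zeta^2\mid Y)$. By the Cauchy–Schwarz inequality, and since $d=e^u$ and $L\le u$,
$$\mathbf EU\le4J_0+C\sqrt{\varepsilon\,\mathbf E\zeta^4}\le Cd\,e^{-u^2/48}\le Cu^{-3}\le CL^{-3}.$$
The family is thus $CL^{-3}$-concealing. Proposition 5.2 and (3) complete the proof. ∎

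## References

Bhagwat, P., Strawderman, W., and George, E. "Proper Bayes minimax multiple shrinkage estimation." arXiv:2607.23717 (2026).

Bickel, P. "Minimax estimation of the mean of a normal distribution when the parameter space is restricted." *Ann. Statist.*, 9:1301–1309 (1981).

Bickel, P. "Minimax estimation of the mean of a normal distribution subject to doing well at a point." In *Recent Advances in Statistics*, 511–528. New York: Academic Press (1983).

Brewster, J. and Zidek, J. "Improving on equivariant estimators." *Ann. Statist.*, 2:21–38 (1974).

Brown, L. "Admissible estimators, recurrent diffusions, and insoluble boundary value problems." *Ann. Math. Statist.*, 42:855–903 (1971).

Cai, T. and Jin, J. "Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing." *Ann. Statist.*, 38:100–145 (2010).

Comminges, L., Collier, O., Ndaoud, M., and Tsybakov, A. "Adaptive robust estimation in sparse vector model." *Ann. Statist.*, 49:1347–1377 (2021).

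Dukić, V. and Peña, E. "Variance estimation in a model with Gaussian submodels." *J. Amer. Statist. Assoc.*, 100:296–309 (2005).

Efron, B. and Morris, C. "Families of minimax estimators of the mean of a multivariate normal distribution." *Ann. Statist.*, 4:11–21 (1976).

Gajek, L. and Kaluszka, M. "Lower bounds for the asymptotic Bayes risk in the scale model (with an application to the second-order minimax estimation)." *Ann. Statist.*, 22:1831–1839 (1994).

Gelfand, A. and Dey, D. "Improved estimation of the disturbance variance in a linear regression model." *J. Econometrics*, 39:387–395 (1988).

George, E. "Minimax multiple shrinkage estimation." *Ann. Statist.*, 14:188–205 (1986).

Hodges, J. and Lehmann, E. "The use of previous experience in reaching statistical decisions." *Ann. Math. Statist.*, 23:396–407 (1952).

Levit, B. "On asymptotic minimax estimates of the second order." *Theory Probab. Appl.*, 25:552–568 (1980).

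Marchand, É. and Strawderman, W. "A unified minimax result for restricted parameter spaces." *Bernoulli*, 18:635–643 (2012).

Maruyama, Y. "Minimax simple Bayes estimators of a normal variance." arXiv:2603.00553 (2026).

Stein, C. "Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean." *Ann. Inst. Statist. Math.*, 16:155–160 (1964).

Strawderman, W. "Minimax estimation of powers of the variance of a normal population under squared error loss." *Ann. Statist.*, 2:190–198 (1974).
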